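# Logit or Probit? The Link Function in Bayesian Density Derivative Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** A prior on densities on the unit interval is obtained by passing a B-spline series with independent $N(0,\tau^2)$ coefficients through a link function and normalizing. We ask whether the link affects the posterior contraction rate. The true density is bounded away from zero and has known Hölder smoothness $\alpha$ below the spline order, and the number of knots has the order that is optimal for supremum loss. With the logistic link and $\alpha\ge1$, the posterior attains the minimax $L_\infty$-rate for the density and all derivatives of order below $\alpha$. With the probit link and $\alpha\ge3/2$, the worst-case $L_\infty$-rates are slower by a power of the sample size. If $\alpha\ge5/2$, so are the $L_2$-rates for derivatives of order two or more. These lower bounds hold over all sufficiently large Hölder balls, and over all nontrivial ones if $\tau>1$. For $\tau>1$ and derivatives of order at least six, the $L_2$-rate fails at a single density along a subsequence, so a theorem of Shen and Ghosal (2017) needs a restriction on the link. The difference between the links comes from the posterior behavior of the normalizing constant.

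**AMS subject classification** Primary: 62G20, Secondary: 62G07

**Keywords** B-spline · density derivative · link function · lower bound · posterior contraction rate

## 1 Introduction

Inference on the modes and curvature of a density requires control of its derivatives. A Bayesian can simply differentiate posterior draws, but a Hellinger contraction rate (Ghosal et al, 2000) does not guarantee that the result is accurate. Many priors have the form $\Psi(s)/\int\Psi(s)$, where $s$ is a random function and $\Psi$ is a positive link. The exponential link is the classical choice. Bounded links, such as the logistic and normal distribution functions, are attractive because they allow exact rejection sampling (Adams et al, 2009).

Existing theory gives little reason to prefer one link to another. Shen and Ghosal (2015) treat random series priors with a general link. In the related Poisson model, Kirichenko and van Zanten (2015) obtain the same Hellinger rate for the logistic and probit links. For stronger norms, Giné and Nickl (2011) derived $L_\infty$-rates that exceed the minimax rate by a power of $n$, and left open whether this loss is real. Optimal rates were later obtained for particular priors, including wavelet priors on the log-density in $L_\infty$ (Castillo, 2014; Naulet, 2022), Gaussian priors on the log-density in Sobolev norms (Dolera et al, 2026), and conjugate spline priors in regression (Yoo and Ghosal, 2016). None of these optimality results involves a bounded link.

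The closest work is Shen and Ghosal (2017). For a B-spline series and a general smooth link, they state the optimal $L_2$-rate for density derivatives, up to a logarithm, and an $L_\infty$-rate with the Giné–Nickl loss. Their proof uses the assertion that the normalizing constant $\int\Psi(s)$ tends to one under the posterior. This does not follow from consistency, because the same density can be fitted with many values of the constant. For the exponential link the point is harmless, since one can shift $s$. For a link bounded by one, the reciprocal of the constant is a ceiling that the fitted density cannot exceed. This raises two questions: where does the posterior put the ceiling, and does its position affect estimation?

We show that the answers depend on the link. Under the logistic link the ceiling stays a fixed distance above the true density, and all derivatives are recovered at the minimax $L_\infty$-rate, with no extra logarithm. Under the probit link, with the same knots and the same prior on the coefficients, a flat stretch of the density can pull the ceiling below the true maximum. The posterior then cuts off the top of the density and incurs the polynomial loss in the Giné–Nickl bound. It can also create features much narrower than the knot spacing, which spoil the $L_2$-rates for higher derivatives.

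Suboptimal local and uniform rates are known for priors that select the resolution from the data (Arbel et al, 2013; Hoffmann et al, 2015). Here the resolution is fixed at the correct order, and only the link changes. We treat univariate densities of known smoothness, and for the probit link we prove lower bounds without matching upper bounds.

Section 2 gives the notation. Sections 3 and 4 state the results for the two links, Section 5 is a discussion, and Section 6 contains the proofs.

## 2 Notation

Let $k$ be the largest integer less than $\alpha$. The norm of $\mathcal C^\alpha[0,1]$ is $\sum_{l\le k}\|g^{(l)}\|_\infty$ plus the Hölder seminorm of $g^{(k)}$ of order $\alpha-k$. For $L>1$, let $\mathcal P(L)$ be the set of densities with $\|p_0\|_{\mathcal C^\alpha}\le L$ and $p_0\ge1/L$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve positive constants that do not depend on $n$.

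Divide $[0,1]$ into $N$ cells $I_1,\dots,I_N$ of length $h=1/N$. Let $B_1,\dots,B_J$, with $J=N+q-1$, be the B-splines of order $q$, and put $s_\theta=\sum_j\theta_jB_j$. The indices $i,\dots,i+q-1$ are called *active* on $I_i$. We write $|\theta|_i$ for the maximum of $|\theta_j|$ over these indices, and $|\theta|$ for the Euclidean norm. For a set, $|\cdot|$ denotes length or cardinality.

The data $X_1,\dots,X_n$ are i.i.d. from $p_0$, which may depend on $n$. The prior and posterior are $\Pi$ and $\Pi_n$. A statement holds *with high probability* (w.h.p.) if the $p_0$-expectation of its posterior probability tends to one.

## 3 The logistic link

We model the density by

$$p=p_\theta=\frac{\Psi(s_\theta)}{c(\theta)},\qquad c(\theta)=\int_0^1\Psi(s_\theta),$$

where $\Psi$ is either the logistic link $(1+e^{-t})^{-1}$ or the probit link, that is, the standard normal distribution function. Put $\bar\Psi=1-\Psi$. The following conditions are assumed throughout.

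(A1) $1\le\alpha<q$ and $N\asymp(n/\log n)^{1/(2\alpha+1)}$.

(A2) Under the prior, $\theta_1,\dots,\theta_J$ are independent $N(0,\tau^2)$, with $\tau>0$ fixed.

Write $\epsilon=h^\alpha$, so that $nh\epsilon^2\asymp\log n$. For integers $0\le r<\alpha$, let

$$\epsilon_{n,r}=h^{\alpha-r}\asymp(n/\log n)^{-(\alpha-r)/(2\alpha+1)}.$$

This is the minimax $L_\infty$-rate for the $r$-th derivative (Stone, 1983). Both links give the Hellinger rate $\epsilon$, by Lemma 1 below.

**Theorem 1** *Suppose that (A1) and (A2) hold and $\Psi$ is logistic. For every $L>1$ there is a constant $M$ such that, for all integers $0\le r<\alpha$,*

$$\sup_{p_0\in\mathcal P(L)}E_{p_0}\Pi_n\big(\|p^{(r)}-p_0^{(r)}\|_\infty>M\epsilon_{n,r}\big)\to0.$$

The $L_\infty$-rate stated by Shen and Ghosal (2017) is $\zeta_{n,r}\asymp\epsilon_{n,r}(N\log n)^{1/2}$. Theorem 1 removes the factor $(N\log n)^{1/2}$. The main step is to show that $1/c(\theta)-\max p_0$ stays positive and bounded away from zero.

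## 4 The probit link

**Theorem 2** *Suppose that (A1) and (A2) hold, $\Psi$ is probit and $\alpha\ge3/2$. There is $L_0$, equal to $1$ if $\tau>1$, such that the following hold for every $L>L_0$.*

*(a) For some sequence $p_0=p_{0,n}\in\mathcal P(L)$ and some $c>0$, w.h.p.*

$$\|p^{(r)}-p_0^{(r)}\|_\infty\ge c\,\epsilon_{n,r}N^{1/2}\qquad\text{for all integers }0\le r<\alpha.$$

*(b) If $\alpha\ge5/2$, then for another such sequence, w.h.p. and for all integers $2\le r<\alpha$,*

$$\|p^{(r)}-p_0^{(r)}\|_2\ge c\,\epsilon_{n,r}N^{(2r-3)/10},\qquad\|p^{(r)}-p_0^{(r)}\|_\infty\ge c\,\epsilon_{n,r}N^{(2r+3)/10}.$$

The bound in (a) is of order $\zeta_{n,r}/\sqrt{\log n}$, so for this link the polynomial loss belongs to the posterior itself. The bounds in (b) can diverge. With cubic splines and $\alpha=3.2$, the $L_2$-error in the third derivative is at least of order $N^{1/10}$, whereas the logistic link gives a uniform error $O(N^{-1/5})$. When $\tau>1$, the densities used in this example converge to the uniform density in $\mathcal C^4$.

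The failure also occurs at a fixed density.

**Theorem 3** *Suppose that (A1) and (A2) hold, $\Psi$ is probit and $\tau>1$. Let $r$ be an integer with $3\le r<\alpha$, and let*

$$0<\nu<\nu_0:=\frac{2(2r-5)(\alpha-2)-45}{18(2\alpha+1)}.$$

*Then there is $p_0\in\mathcal P(2)$, not depending on $n$, such that*

$$\limsup_{n\to\infty}E_{p_0}\Pi_n\big(\|p^{(r)}-p_0^{(r)}\|_2>\epsilon_{n,r}N^{\nu}\big)=1.$$

*Remark 1* We have $\nu_0>0$ whenever $r\ge6$. Theorem 1 of Shen and Ghosal (2017) asserts the $L_2$-rate $\epsilon_{n,r}$ at every positive $p_0\in\mathcal C^\alpha$. It allows normal coefficients and any smooth, nonnegative, strictly monotone link whose inverse is smooth on a large fixed compact subinterval of $(0,\infty)$. A constant multiple of the probit link satisfies these conditions and defines the same prior. That theorem therefore needs an additional condition on the link. Our counterexample does not concern the exponential link.

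A rough calculation explains the results. Consider a cell where $p_0$ lies a small distance $u\ge\epsilon$ below the ceiling. The prior probability per coefficient of fitting $p_0$ to accuracy $\epsilon$ is about

$$\epsilon u^{-1}e^{-(\log u)^2/(2\tau^2)}\quad\text{(logistic)},\qquad\epsilon u^{1/\tau^2-1}\quad\text{(probit)}.$$

The first expression penalizes very small gaps, while the second rewards them if $\tau>1$. For $\tau\le1$ we use a second effect: close to its ceiling, the probit model can fit small ripples that a spline cannot.

## 5 Discussion

The normalizing constant is not identified by the limiting density, yet it can determine how well derivatives are estimated. For the priors studied here, this is a reason to prefer the logistic link to the probit link.

The exact worst-case rates for the probit link remain open. So does the existence of a fixed counterexample when $\tau\le1$, or in $L_2$ when $r\le2$. The multivariate case may be different even for the logistic link. Our proof uses the divergence of $\int(\max p_0-p_0)^{-1}$, and this integral can be finite in higher dimensions, for instance at a unique nondegenerate mode in dimension three.

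## 6 Proofs

### 6.1 Preliminaries

We use the following standard facts. For the spline results see Schumaker (2007).

(F1) On $I_i$ we have $|s_\theta|\le|\theta|_i$ and $|s_\theta^{(r)}|\lesssim h^{-r}|\theta|_i$. By local stability and the Remez inequality, $|\theta|_i\lesssim\sup_E|s_\theta|$ for every $E\subset I_i$ of measure at least $h/2$.

(F2) There is a linear quasi-interpolant $Q$ that reproduces polynomials of degree less than $q$. The $j$-th coefficient of $Qg$ is bounded by $C\sup|g|$, with the supremum taken over the support of $B_j$. Hence $|(Qg-g)^{(r)}|\lesssim h^{\alpha-r}\|g\|_{\mathcal C^\alpha}$ for $r<\alpha$, and this bound is local.

(F3) For every interval $I$ and $r\ge1$,

$$\sup_I|u|\le C_r\big(|I|^{-1/2}\|u\|_{L_2(I)}+|I|^{r-1/2}\|u^{(r)}\|_{L_2(I)}\big).$$

(F4) Suppose that the first two $p_0$-moments of $\log(p_0/p)$ are at most $\delta^2$ on a set $\mathcal B$, and $n\delta^2\to\infty$. If $\Pi(\mathcal A)/\Pi(\mathcal B)=o(e^{-2n\delta^2})$, then $E_{p_0}\Pi_n(\mathcal A)\to0$. If also $\Pi(\mathcal B)\ge e^{-n\delta^2}$ and $\mathcal A^c$ has Hellinger $\delta$-entropy at most $n\delta^2$, then $\|\sqrt p-\sqrt{p_0}\|_2\le C\delta$ w.h.p. (Ghosal et al, 2000, Lemma 8.1 and the proof of Theorem 2.1).

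We remove the normalization by the gamma augmentation used for normalized random measures (James et al, 2009). Let $\lambda c(\theta)$ be gamma distributed with shape and rate $n$, independently of $\theta$ and the data. Put $f=\lambda\Psi(s_\theta)$, so that $f<\lambda$ and $p=f/\int f$. The joint posterior density of $(\lambda,\theta)$ is proportional to $\lambda^{-1}e^{-H_\lambda(\theta)}$, where

$$H_\lambda(\theta)=\frac{|\theta|^2}{2\tau^2}-\sum_i\ell_i(f),\qquad\ell_i(f)=\sum_{X_k\in I_i}\log f(X_k)-n\int_{I_i}f.$$

**Lemma 1** *For either link, suppose that some $f^*=\lambda^*\Psi(s_{\theta^*})$ satisfies*

$$\lambda^*,f^*,p_0\in[1/C_1,C_1],\qquad\|f^*-p_0\|_2\le C_1\epsilon,\qquad\max_j\theta_j^{*2}\le C_1\log n.$$

*Then there is $M_0$, depending on $p_0$ only through $C_1$, such that w.h.p.*

$$\|\sqrt p-\sqrt{p_0}\|_2+\|\sqrt f-\sqrt{p_0}\|_2\le M_0\epsilon,\quad|\theta|^2\le M_0N\log n,\quad\Big|\int f-1\Big|\le\frac{\log n}{\sqrt n}=o(\epsilon).\tag{1}$$

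*On this event $1/2\le\lambda\le n^C$, and $\lambda\le e^{C\sqrt{\log n}}$ for the logistic link. The hypothesis holds uniformly over $\mathcal P(L)$.*

*Proof* On the cube $\mathcal B=\{\max_j|\theta_j-\theta_j^*|\le\epsilon\}$ we have $p_\theta\asymp1$ and $\|p_\theta-p_0\|_2\lesssim\epsilon$. Its prior mass is at least $e^{-CN\log n}$. The set $\mathcal A=\{|\theta|^2>M_0N\log n\}$ has prior mass at most $e^{-cM_0N\log n}$. Its complement lies in $[-n,n]^J$, where $\theta\mapsto\log p_\theta$ is $Cn$-Lipschitz, and so has entropy $O(N\log n)$. As $N\log n\asymp n\epsilon^2$, (F4) and Chebyshev's inequality for $\int f$ give (1).

On at least half of the cells $|\theta|_i\le C\sqrt{\log n}$. Hence $\Psi(-C\sqrt{\log n})/2\le c(\theta)\le1$, which bounds $\lambda$. For $p_0\in\mathcal P(L)$, take $\lambda^*=2L$ and $s_{\theta^*}=Q\Psi^{-1}(p_0/\lambda^*)$. ∎

The next lemma says that a posterior draw cannot be improved much by a local change. For a competitor $\tilde f=\tilde\lambda\Psi(s_{\tilde\theta})$, write

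$$\Delta=\sqrt{\tilde f}-\sqrt f,\qquad Y=(\tilde f-p_0)/\sqrt{\tilde f}.$$

**Lemma 2** *Under the hypothesis of Lemma 1, the following hold w.h.p.*

*(a) For all cells, all $\theta,\tilde\theta\in[-n,n]^J$, all $\lambda,\tilde\lambda\in[1/2,n^C]$ and all $t\in[1/2,\sqrt n]$,*

$$\ell_i(f)-\ell_i(\tilde f)\le n\int_{I_i}\Big[\frac{(f/\tilde f)^t-1}{t}\,p_0+\tilde f-f\Big]+\frac{C\log n}{t}.\tag{2}$$

*For $t=1/2$ the integrand equals $2\Delta Y-\Delta^2\le Y^2$.*

*(b) For the posterior draw $(\lambda,\theta)$, every set $S$ of consecutive indices, every $\tilde\theta\in[-n,n]^J$ that agrees with $\theta$ off $S$, and $\tilde\lambda=\lambda$,*

$$n\int(\Delta^2-2\Delta Y)\le\frac{|\tilde\theta|^2-|\theta|^2}{2\tau^2}+C|S|\log n.\tag{3}$$

*Proof* For bounded $g$ we have $E\exp\sum_kg(X_k)\le\exp\{n\int(e^g-1)p_0\}$. The functions $g=t1_{I_i}\log(f/\tilde f)$ depend on $i$ and on $2q+3$ real parameters, whose ranges and Lipschitz constants are bounded by powers of $n$. So there is a family of $n^C$ functions such that each $g$ lies between some member $g_0$ and $g_0+1/n$. Markov's inequality and a union bound give $\sum_kg(X_k)\le n\int(e^g-1)p_0+C\log n$ for all $g$. This is (2).

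For (b), condition on $\lambda\le n^C$, on $\theta\in[-n,n]^J$, and on the coordinates off $S$. The partial derivatives of $H_\lambda$ are bounded by some $n^{C'}$. Let $H_*$ be its minimum over the remaining coordinates. On a cube of side $n^{-C'}$ at a minimizer, $H_\lambda\le H_*+|S|$. The conditional probability that $H_\lambda>H_*+C''|S|\log n$ is therefore at most $(2e\,n^{1+C'-C''})^{|S|}\le n^{-3}$ for large $C''$. Take a union over the at most $J^2$ sets $S$. Then apply (2) with $t=1/2$ on the at most $q|S|$ cells where $f$ changes. ∎

We apply (3) to competitors obtained by *gluing*. Given a union $U$ of consecutive cells and a target spline $s_{\theta^\circ}$, put $\tilde\theta_j=\theta_j^\circ$ for the indices active on $U$. Put $\tilde\theta_j=\max(\theta_j,\theta_j^\circ)$ for the next $q-1$ indices on each side, and $\tilde\theta_j=\theta_j$ otherwise. No cell has active indices of both the first and the third kind. Hence

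$$s_{\tilde\theta}=s_{\theta^\circ}\text{ on }U,\quad\text{and on each other cell either }s_{\tilde\theta}\ge s_\theta\text{ or }s_{\tilde\theta}\ge s_{\theta^\circ}.\tag{4}$$

Nothing changes farther than $2qh$ from $U$. Also $|\tilde\theta|^2-|\theta|^2\le\sum_{j\in S}\theta_j^{\circ2}$, where $S$ consists of the indices of the first two kinds.

### 6.2 The logistic link

Let $p_0\in\mathcal P(L)$ be an arbitrary sequence and $m=\max p_0$. Note that $p_0$ is $L$-Lipschitz. Fix a point $x_j$ in the support of each $B_j$, and put $\gamma_n=\exp\{-(\log n)^{2/3}\}$. Where $p_0<\lambda$, define

$$g_\lambda=\log\frac{p_0}{\lambda-p_0},\qquad\sigma_\lambda=\lambda\Psi'(g_\lambda)=p_0\Big(1-\frac{p_0}{\lambda}\Big),\qquad\varphi_\lambda=-\frac{g_\lambda^2}{2\tau^2}-\log\sigma_\lambda.$$

Thus $p_0=\lambda\Psi(g_\lambda)$. Let $\theta_j^\lambda$ be the coefficients of $Qg_\lambda$, where they are defined.

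**Lemma 3** *Suppose that $(\lambda,\theta)$ satisfies (1) and (3), $\gamma\in[\gamma_n,1]$ and $\lambda\le1/\gamma$. If $\lambda-p_0(x_j)\ge\gamma$, then $|\theta_j-\theta_j^\lambda|\le C\gamma^{-C}\epsilon$.*

*Proof* We use the hole-filling device of Widman (1971). Let $\Gamma\ge1$ denote quantities bounded by $C\gamma^{-C}\le n^{o(1)}$, and let $j$ be active on $I_{i_0}$. Only cells within $\Gamma\log n$ cells of $I_{i_0}$ will be used. On them $\lambda-p_0\ge\gamma/2$ and $|\lambda\Psi(Qg_\lambda)-p_0|\le\Gamma\epsilon$. Put

$$\delta_i=\min(|\theta-\theta^\lambda|_i,1),\qquad V_k=\sum_{|i-i_0|\le k}\delta_i^2.$$

Glue the target $Qg_\lambda$ on $U=\bigcup_{|i-i_0|\le k}I_i$.

On $U$ we have $\Delta^2-2\Delta Y\ge\Delta^2/2-\Gamma\epsilon^2$. The derivative of $\sqrt{\lambda\Psi}$ is at least $1/\Gamma$ within distance one of $Qg_\lambda$. So (F1) and monotonicity give $\int_{I_i}\Delta^2\ge h\delta_i^2/\Gamma$ for each cell of $U$.

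On the other altered cells, $|\tilde f-p_0|\le\Gamma(\delta_i+\epsilon)$, and (4) leaves two cases. If $s_{\tilde\theta}\ge Qg_\lambda$, then $\tilde f\ge1/(2L)$ and $\Delta^2-2\Delta Y\ge-Y^2$. If $s_{\tilde\theta}\ge s_\theta$, then $\Delta\ge0$ and $\Delta^2-2\Delta Y\ge-Y_+^2$, where $Y>0$ only if $\tilde f\ge1/L$. In both cases the integrand is at least $-\Gamma(\delta_i^2+\epsilon^2)$.

Dividing (3) by $nh$ now gives $V_k\le\Gamma(V_{k+2q}-V_k)+\Gamma(k+1)\epsilon^2$. With $\vartheta=\Gamma/(1+\Gamma)$, this implies

$$V_k\le\vartheta V_{k+2q}+(k+1)\epsilon^2.$$

Iterate $\lceil2(1+\Gamma)\log n\rceil$ times and use $V_k\le N$. We obtain $V_0\le n^{-1}+\epsilon^2\sum_{l\ge0}\vartheta^l(2ql+1)\lesssim\Gamma^2\epsilon^2$. The last quantity tends to zero, so the truncation in $\delta_{i_0}$ is inactive. ∎

**Lemma 4** *There are constants $\gamma_0>0$ and $\Lambda$, uniform over $\mathcal P(L)$, such that $m+\gamma_0\le\lambda\le\Lambda$ w.h.p.*

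*Proof* Take data satisfying (2). Let $Z(\mu)=\int e^{-H_\mu}d\theta$, and let $Z_0(\lambda)$ be the integral of $e^{-H_\lambda}$ over those $\theta$ that satisfy (1) and (3). We compare $Z_0(\lambda)$, for $1/2\le\lambda\le e^{C\sqrt{\log n}}$, with $Z(\mu)$, for $\mu\in[m+2\gamma_0,m+3\gamma_0]$. The constant $\gamma_0<1/3$ is chosen in Step 4. All error terms are uniform in $\lambda$ and $\mu$.

*Step 1: a change of variables.* For $\gamma\in[\gamma_n,2\gamma_n]$, let $S=\{j:\lambda-p_0(x_j)<\gamma\}$. Call a cell regular, singular or mixed according as none, all or only some of its active indices are in $S$. A given cell is mixed only for $\gamma$ in an interval of length $O(h)$. By averaging, we can choose $\gamma$ so that there are at most $C/\gamma_n=n^{o(1)}$ mixed cells.

For $j\notin S$ define $\tilde\theta_j$ by

$$\sigma_\mu(x_j)(\tilde\theta_j-\theta_j^\mu)=\sigma_\lambda(x_j)(\theta_j-\theta_j^\lambda).\tag{5}$$

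For $j\in S$, let $\tilde\theta_j$ range over $\theta_j^\mu+[-\epsilon,\epsilon]$. Put $\tilde f=\mu\Psi(s_{\tilde\theta})$. By Lemma 3, both sides of (5) are at most $\epsilon n^{o(1)}$ in absolute value, and so is $\tilde f-p_0$.

*Step 2: the likelihood.* Near a regular cell, write $p_0=T+(p_0-T)$, where $T$ is a Taylor polynomial and $p_0-T=O(\epsilon)$. Let $F(y)=\log\{y/(\lambda-y)\}$, and let $\sigma$ be the value of $\sigma_\lambda$ at a point of the cell. Then

$$g_\lambda=F(T)+(p_0-T)/\sigma+O(\epsilon hn^{o(1)}),$$

and the $q$-th derivative of $F(T)$ is at most $n^{o(1)}$. By (F2) and $\alpha<q$, it follows that $\sigma_\lambda(Qg_\lambda-g_\lambda)=Qp_0-p_0+O(\epsilon n^{-c})$ for some $c\in(0,1/2)$. Linearizing $\Psi$ at $g_\lambda$ gives

$$f=Qp_0+\sum_j\sigma_\lambda(x_j)(\theta_j-\theta_j^\lambda)B_j+O(\epsilon n^{-c})$$

on the cell. The same expansion holds for $\tilde f$, so (5) yields $|f-\tilde f|\lesssim\epsilon n^{-c}$.

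With $t=n^c$, the integrand in (2) is at most

$$(f-\tilde f)(p_0-\tilde f)/\tilde f+t\log^2(f/\tilde f)\le\epsilon^2n^{-c+o(1)}.$$

Hence $\ell_i(f)-\ell_i(\tilde f)\le o(1)$ on regular cells. With $t=1/2$, the same difference is at most $n^{o(1)}$ on mixed cells and at most $C\log n$ on singular cells. For $j\notin S$ we also have $\theta_j^2=g_\lambda(x_j)^2+o(1)$ and $\tilde\theta_j^2=g_\mu(x_j)^2+o(1)$. Therefore

$$H_\mu(\tilde\theta)-H_\lambda(\theta)\le\sum_{j\notin S}\frac{(g_\mu^2-g_\lambda^2)(x_j)}{2\tau^2}-\sum_{j\in S}\frac{\theta_j^2}{2\tau^2}+C|S|\log n+o(N).\tag{6}$$

*Step 3: the cost of singular cells.* On a singular cell, $\lambda-p_0\le3\gamma_n$. If also $|\theta|_i\le\frac12\log(1/\gamma_n)$, then $\lambda-f\ge\gamma_n^{1/2}/4$, and so $p_0-f\gtrsim\gamma_n^{1/2}$. By (1), there are at most $CN\epsilon^2/\gamma_n\le n^{o(1)}$ such cells. Thus

$$\sum_{j\in S}\theta_j^2\ge c(\log n)^{4/3}(|S|-n^{o(1)}).$$

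Use this bound on half of the second sum in (6), and keep the other half to integrate out $(\theta_j)_{j\in S}$. Average over $(\tilde\theta_j)_{j\in S}$, which costs a factor $(2\epsilon)^{-|S|}$. Change the other variables by (5), with Jacobian $\prod_{j\notin S}(\sigma_\mu/\sigma_\lambda)(x_j)$. The result is

$$\log\frac{Z_0(\lambda)}{Z(\mu)}\le\sum_{j\notin S}(\varphi_\lambda-\varphi_\mu)(x_j)-c|S|(\log n)^{4/3}+o(N).\tag{7}$$

*Step 4: conclusion.* For $p_0(x)<y\le L+1$,

$$\partial_y\varphi_y=\frac{g_y/\tau^2-p_0/y}{y-p_0}\ge\frac1{y-p_0}-C_0,$$

with $C_0=C_0(L,\tau)$, because $g_y\to\infty$ uniformly as $y-p_0\to0$. Choose $\gamma_0$ so small that

$$\int_0^1\frac{dx}{\mu-p_0}\ge\int_0^{1/2}\frac{dx}{3\gamma_0+Lx}\ge C_0+1.$$

Suppose that $\lambda\le m+\gamma_0$. Each term of the sum in (7) is at most $-(\mu-\lambda)\{(\mu-p_0(x_j))^{-1}-C_0\}$. For large $n$, the contribution $-c(\log n)^{4/3}$ of each $j\in S$ obeys the same bound. So the right side of (7) is at most $-\gamma_0N+o(N)$.

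If instead $\lambda\ge\Lambda$ for a large constant $\Lambda$, then $S$ is empty and $\varphi_\lambda\le\varphi_\mu-1$. In both cases $Z_0(\lambda)\le e^{-cN}Z(\mu)$. Integrating against $d\lambda/\lambda$ and $d\mu/\mu$ proves the lemma. ∎

*Proof (Theorem 1)* By Lemma 4, w.h.p. $g_\lambda$ is bounded in $\mathcal C^\alpha$, and Lemma 3 applies to every index with a constant $\gamma$. Then (F1) and (F2) give $\|(s_\theta-g_\lambda)^{(l)}\|_\infty\lesssim h^{\alpha-l}$ for all $l<\alpha$. The chain rule yields $\|f^{(r)}-p_0^{(r)}\|_\infty\lesssim h^{\alpha-r}$. Finally $p=f/\int f$ and $\int f=1+o(\epsilon)$. The constants do not depend on the sequence $p_0$, which gives uniformity. ∎

### 6.3 The probit link

We consider functions $m-v+\xi$, with $m$ a constant, that satisfy the following condition. All three terms may depend on $n$.

(P) The quantities $|m-1|$, $\|v\|_\infty$ and $\|\xi\|_\infty$ are at most $1/10$. The function $v\ge0$ is $q$ times continuously differentiable and vanishes on a fixed interval $P$. For some function $\rho\ge h$ and constants $C_2$ and $\kappa\in(0,1]$,

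$$|v^{(l)}|\le C_2(v+\epsilon)\rho^{-l}\quad(1\le l\le q),\qquad\|\xi\|_2+\|(v+\epsilon)(h/\rho)^q\|_2\le C_2\kappa\epsilon.$$

**Lemma 5** *Assume (P). Put $\lambda^*=m+\epsilon$, $g=\bar\Psi^{-1}\{(v+\epsilon)/\lambda^*\}$, $s_{\theta^*}=Qg$ and $f^*=\lambda^*\Psi(Qg)$. Then $0\le g\le\sqrt{\log n}$, and $\theta_j^*=g+O(1)$ on the support of $B_j$. Moreover $\|f^*-(m-v+\xi)\|_2\le C\kappa\epsilon$. The constants depend only on $C_2$ and $q$.*

*Proof* The range of $g$ follows from $\bar\Psi(t)\le e^{-t^2/2}$ for $t\ge0$. The Mills ratio $\mathcal R(t)=\int_0^\infty e^{-tu-u^2/2}du$ has bounded derivatives on $[0,\infty)$, and $\mathcal R(t)\asymp1/(1+t)$ there. The function $G(y)=\bar\Psi^{-1}(e^y)$ satisfies $G'=-\mathcal R(G)$, so $|G^{(l)}|\lesssim1/(1+G)$ for $l\ge1$. By (P) and the chain rule, $|g^{(l)}|\lesssim\rho^{-l}/(1+g)$ for $1\le l\le q$.

In particular, $g$ and $\log(v+\epsilon)$ vary by $O(1)$ on the $qh$-neighborhood $I_i^+$ of $I_i$. This gives the claim about $\theta_j^*$. Taylor's formula and (F2) give, on $I_i$,

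$$(1+g)|Qg-g|\lesssim h^{-1}\int_{I_i^+}(h/\rho)^q\lesssim1.$$

Now $|(\log\bar\Psi)'(t)|\lesssim1+|t|$ and $\lambda^*\Psi(g)=m-v$. Therefore $|f^*-(m-v)|\lesssim h^{-1}\int_{I_i^+}(v+\epsilon)(h/\rho)^q$ on $I_i$. Square, integrate and apply the Cauchy–Schwarz inequality. ∎

The next lemma pins the ceiling to the level $m$. Part (a) compares prior masses, as in the lower bounds of Castillo (2008).

**Lemma 6** *Assume (P) and let $0<b<1/3$. In each of the following cases, Lemma 1 applies to the density $p_0$, and $|\lambda-m|\le2\epsilon n^b$ w.h.p.*

*(a) $\tau>1$, $p_0=m-v+\xi$, and $\kappa$ is small enough, given $C_2$, $|P|$, $b$ and the prior.*

*(b) $\tau>0$, $P=[1/2,1]$, and*

$$p_0(x)=m-v(x)+\xi(x)-\epsilon\sum_{t\in\mathcal T}\omega\Big(\frac{x-t}h\Big).$$

*Here $\mathcal T$ is the set of multiples of $qh$ in $[0.6,0.9]$, and $\omega$ is a suitable fixed smooth function with compact support in $(0,q)$.*

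*Proof* (a) Lemma 1 applies by Lemma 5. Since $f<\lambda$, the bound (1) restricted to $P$ gives $\lambda\ge m-O(\epsilon)$. It remains to bound $\lambda$ from above.

Put $a=\tau^{-2}<1$ and $u_j^*=\bar\Psi(\theta_j^*)\ge\epsilon e^{-C\sqrt{\log n}}$. For $-C\le t\le C\sqrt{\log n}$, both $\bar\Psi(t+O(1))$ and $\Psi'(t+O(1))$ equal $e^{-t^2/2+O(\sqrt{\log n})}$. On the box

$$\mathcal B=\big\{|\theta_j-\theta_j^*|\le e^{-(\log n)^{2/3}}\epsilon/u_j^*\text{ for all }j\big\}$$

we therefore have $\|\lambda^*\Psi(s_\theta)-f^*\|_\infty=o(\epsilon)$. So the moment condition of (F4) holds on $\mathcal B$ with $\delta=C\kappa\epsilon$. Also

$$\Pi(\mathcal B)\ge n^{-o(N)}\prod_{i=1}^N\epsilon(u_i^*)^{a-1}.\tag{8}$$

Let $\mathcal A$ be the set of $\theta$ with $\|\sqrt{p_\theta}-\sqrt{p_0}\|_2\le M_0\epsilon$ and $m+\epsilon n^b\le1/c(\theta)\le n^C$. For $\theta\in\mathcal A$, round $1/c(\theta)$ up to a multiple $\mu$ of $1/n$. Call a cell good if $|\mu\Psi(s_\theta)-f^*|\le\epsilon\log n$ on at least three quarters of it. By Chebyshev's inequality, all but $O(N/\log^2n)$ cells are good. There are at most $n^{C+1}2^N=n^{o(N)}$ possibilities for $\mu$ and the set of good cells. Fix one of them.

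Put $\beta=\lambda^*/\mu$ and $T(t)=\Psi^{-1}(\beta\Psi(t))$. The map $T$ is 1-Lipschitz, because $\Psi'/\Psi$ is decreasing and $T(t)\le t$. Define

$$u_i=\bar\Psi(T(\theta_i^*))=1-\beta+\beta u_i^*\ge\max(u_i^*,\,c\epsilon n^b).$$

Since $\Psi'\gtrsim\min(\Psi,\bar\Psi)$,

$$\frac d{dy}\Psi^{-1}(y/\mu)\lesssim\frac1{\min(y,\mu-y)}.\tag{9}$$

On $I_i$ we have $f^*\gtrsim1$ and $\mu-f^*\ge u_in^{-o(1)}$. By (9), on three quarters of a good cell,

$$|s_\theta-T(s_{\theta^*})|\le n^{o(1)}\epsilon/u_i=o(1).$$

Any two such subsets of the cell overlap in half of it. By (F1), the possible values of $\theta_i$ thus form a set of diameter at most $n^{o(1)}\epsilon/u_i$. Again by (F1), this set lies within $O(1)$ of $T(\theta_i^*)$, where the prior density is at most $n^{o(1)}u_i^a$. Independence gives

$$\Pi(\mathcal A)\le n^{o(N)}\max_\mu\prod_{i=1}^N\epsilon u_i^{a-1}.\tag{10}$$

The factors for the $o(N)$ cells that are not good could be included because each exceeds $1/n$.

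For the $(|P|+o(1))N$ cells in $P$ we have $u_i/u_i^*\ge n^{b-o(1)}$. Dividing (10) by (8) gives

$$\Pi(\mathcal A)/\Pi(\mathcal B)\le\exp\big[-\{(1-a)b|P|-o(1)\}N\log n\big].$$

Since $n\delta^2\lesssim\kappa^2N\log n$, (F4) shows that $E_{p_0}\Pi_n(\mathcal A)\to0$ for small $\kappa$. Together with (1), this proves (a).

(b) Let $B$ be the cardinal B-spline on $[0,q]$. For a large constant $\Sigma$, choose $\omega$ within uniform distance one of $e^{\Sigma B}-1$. On $[0.55,1]$ the spline $s_{\theta^*}$ of Lemma 5 equals a constant $t_*\to\infty$, with $\lambda^*\bar\Psi(t_*)=\epsilon$. Subtract from it the spline $(\Sigma/t_*)\sum_{t\in\mathcal T}B((x-t)/h)$.

We have $\bar\Psi(t_*-y/t_*)/\bar\Psi(t_*)\to e^y$ uniformly for bounded $y$. For large $n$, the modified $f^*$ therefore satisfies the hypothesis of Lemma 1 with $C_1$ independent of $\Sigma$. So $M_0$ is independent of $\Sigma$, and $\lambda\ge m-O(\epsilon)$ as before.

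Suppose that (1) holds and $\lambda\ge m+\epsilon n^b$. Some cell $[t,t+h]$ with $t\in\mathcal T$ satisfies

$$\int_t^{t+h}(\sqrt f-\sqrt{p_0})^2\le CM_0^2\epsilon^2h.\tag{11}$$

On half of this cell $f=m+O(\epsilon)$. Put $t_1=\Psi^{-1}(m/\lambda)$, so that $|t_1|\lesssim\sqrt{\log n}$. By (9) and (F1), $s_\theta-t_1=O(n^{-b})$ on the whole cell. Hence $f-m=(1+o(1))\pi$ there, where $\pi=\lambda\Psi'(t_1)(s_\theta-t_1)$ is a polynomial of degree less than $q$. By (F1) again, $\pi=O(\epsilon)$ and $f=m+\pi+o(\epsilon)$ on the cell.

Now (11) puts $e^{\Sigma B}$ within $L_2[0,1]$-distance $CM_0+2$ of a polynomial of degree less than $q$, with $C$ independent of $\Sigma$. But $B(y)=y^{q-1}/(q-1)!$ on $[0,1]$. The shifted Legendre polynomial of degree $q$ is positive at $y=1$, so its inner product with $e^{\Sigma B}$ tends to infinity with $\Sigma$. This is a contradiction for large $\Sigma$. ∎

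We next show that the posterior resolves a narrow notch where $p_0$ dips below the ceiling.

**Lemma 7** *Assume the hypothesis of Lemma 1. Let either $k=1$ and $x_0=0$, or $k=2$ and $x_0$ be a knot. Suppose that $m\in[1/2,2]$, $D\to0$, $w\le hn^{-c}$ and $(h/w)^{2k}=o(nD^2w)$. Suppose also that $|\lambda-m|\le o(D)$ w.h.p., and that*

$$p_0(x)-m=D\eta(x)\{(x-x_0)^k/w^k-1\},\qquad\eta\asymp1,$$

*for $x\in[0,1]$ with $|x-x_0|\le3qh$. Then there is an interval $I\ni x_0$ with $|I|\asymp w$ such that, w.h.p., $\|p^{(r)}\|_{L_2(I)}\gtrsim Dw^{1/2-r}$ for $1\le r<q$.*

*Proof* For a small constant $c_0$, define $t_0$ by $\lambda\bar\Psi(t_0)=c_0D$. Then $t_0\to\infty$ and $t_0\lesssim\sqrt{\log n}$. Put $y(x)=(x-x_0)^k/(c_0w)^k$, and glue the polynomial target $t_0+y/t_0$ on $U=\{x\in[0,1]:|x-x_0|\le h\}$. By (F1), the target coefficients involved are $O((h/w)^k)$. The right side of (3) is therefore $O((h/w)^{2k})=o(nD^2w)$.

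For $2w\le|x-x_0|\le3qh$ we have $p_0>\lambda$, so $Y\le0$. On an altered cell outside $U$, (4) gives either $\Delta\ge0$ or $s_{\tilde\theta}\ge n^{c'}$ for some $c'>0$. In the second case $\Delta\ge-C\bar\Psi(n^{c'})$ and $Y$ is bounded. These cells thus contribute at least $-o(1)$ to the left side of (3).

Put $z=\sqrt\lambda-\sqrt f\ge0$ and $\tilde z=\sqrt\lambda-\sqrt{\tilde f}\ge0$, so that $\Delta=z-\tilde z$. We have shown that

$$\int_U(z-\tilde z)^2+2\int_U\tilde zY\le2\int_UzY+o(D^2w).\tag{12}$$

Normal tail bounds give $\lambda-\tilde f\le c_0De^{-y}$ on $U$, and $\lambda-\tilde f\ge c_0De^{-2}$ where $y\le1$. Also $\tilde z\asymp\lambda-\tilde f$. For small $c_0$ we have $Y\gtrsim D$ on $|x-x_0|\le w/2$, and $|Y|\lesssim D|x-x_0|^k/w^k$ on the rest of $U$, with constants independent of $c_0$. Hence

$$\int_U\tilde zY\ge D^2w\Big\{cc_0^2-Cc_0\int_{1/2}^\infty u^ke^{-(u/c_0)^k}du\Big\}.$$

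Fix $c_0$ so that the expression in braces is positive. On $U$ we have $Y\le CD1\{|x-x_0|\le2w\}$, so (12) yields

$$\int_U(z-\tilde z)^2+cD^2w\le CD\int_{|x-x_0|\le2w}z.$$

This forces $z\gtrsim D$ at some point within $2w$ of $x_0$. Since $\|\tilde z\|_{L_2(U)}\lesssim D\sqrt w$, the Cauchy–Schwarz inequality also gives $\|z\|_{L_2(U)}\lesssim D\sqrt w$.

Both bounds hold for $\lambda-f\asymp z$. Apply (F3) to $\lambda-f$ on $I=\{x\in[0,1]:|x-x_0|\le C'w\}$, with $C'$ so large that the first term on the right can be absorbed. The claim follows because $\int f\to1$. ∎

*Proof (Theorem 2)* Take $d=1$ for (a) and $d=2$ for (b), so that $d+1/2\le\alpha<q$. Put $A_1(y)=y-1$ and $A_2(y)=(y-N^{-1/5})(y-4q)$, and define

$$p_0(x)=m-\kappa\epsilon N^{1/2}A_d(x/h)(1-2x)_+^{q+1}.\tag{13}$$

If $\tau\le1$, subtract also the ripple of Lemma 6(b). Choose $m$ so that $\int p_0=1$. The nonconstant term of (13) has $\mathcal C^q$-norm at most $C\kappa h^{\alpha-d-1/2}\le C\kappa$. The ripple is $O(\epsilon)$ and has bounded $\mathcal C^\alpha$-norm. So $p_0\in\mathcal P(L)$ as claimed, when $\kappa$ is small and $n$ is large.

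To check (P), take a smooth, compactly supported $\psi$ such that $A_d+\psi\asymp(1+y)^d$ on $[0,\infty)$, uniformly in $n$. Put

$$v=\kappa\epsilon N^{1/2}(A_d+\psi)(x/h)(1-2x)_+^{q+1},\qquad\xi=\kappa\epsilon N^{1/2}\psi(x/h)(1-2x)_+^{q+1}.$$

Let $\rho=x+h$ on $[0,1/4]$, where $|v^{(l)}|\lesssim v(x+h)^{-l}$. Let $\rho=(v+\epsilon)^{1/q}\ge h$ on $(1/4,1]$, where $|v^{(l)}|\lesssim v^{1-l/(q+1)}\le(v+\epsilon)^{1-l/q}$. Then $\|\xi\|_2\lesssim\kappa\epsilon$. Since $q-d\ge1$,

$$\|(v+\epsilon)(h/\rho)^q\|_2\lesssim\kappa\epsilon N^{1/2}\|(1+x/h)^{d-q}\|_2+\epsilon h^{1/2}+h^q\lesssim\kappa\epsilon$$

for large $n$. Thus (P) holds with $P=[1/2,1]$ and $C_2$ independent of $\kappa$. Choose $b$ with $n^b=o(N^{3/10})$, and then fix a small $\kappa$. Lemma 6 gives $|\lambda-m|\le o(\epsilon N^{3/10})$ w.h.p.

(a) Put $D=\kappa\epsilon N^{1/2}$. Then $p_0(0)=m+D$, while w.h.p. $p\le\lambda/\int f\le m+o(D)$. This proves the case $r=0$. As $p$ is bounded, (1) gives $\|p-p_0\|_2\lesssim\epsilon\asymp D\sqrt h$. Apply (F3) to $p-p_0$ on $[0,C'h]$ with $C'$ large. For $r\ge1$ this gives $\|p^{(r)}-p_0^{(r)}\|_\infty\gtrsim Dh^{-r}$.

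(b) Apply Lemma 7 with $k=1$, $w=hN^{-1/5}$ and $D=\kappa\epsilon N^{3/10}$. Its conditions hold because $(h/w)^2=N^{2/5}$ and $nD^2w\asymp N^{2/5}\log n$. On $I$ we have $|p_0^{(r)}|\lesssim h^{\alpha-5/2}=o(Dw^{-r})$ for $r\ge2$. The $L_2$- and $L_\infty$-errors on $I$ are therefore at least of the orders

$$Dw^{1/2-r}\asymp\epsilon_{n,r}N^{(2r-3)/10}\qquad\text{and}\qquad Dw^{-r}\asymp\epsilon_{n,r}N^{(2r+3)/10}.\qquad∎$$

*Proof (Theorem 3)* Call a density $p_*$ *flat-topped* if $\|p_*-1\|_{\mathcal C^\alpha}<1/30$ and $p_*=m_*-\chi_*^q$, where $\chi_*\ge0$ is smooth and vanishes on an interval $P$. The uniform density is flat-topped. Let $F_n(p_0)$ be the expected posterior probability in the theorem. We first show that every flat-topped $p_*$ is the $\mathcal C^\alpha$-limit of flat-topped densities $p_{*,n}$ with $F_n(p_{*,n})\to1$.

Choose smooth functions $\chi,\psi:\mathbb R\to[0,1]$ as follows. The function $\chi$ equals $1$ off $(-1,1)$, equals $(1-y^2)^{1/q}$ on $[-1/4,1/4]$, and vanishes on $[1/2,2/3]$. The function $\psi$ is supported in $[-1/4,1/4]$ and equals $1$ near zero. Let $x_0$ be a knot nearest the midpoint of $P$, and put

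$$R=N^{1/(2\alpha+1)},\qquad W=hR,\qquad w=hR^{-2(\alpha-2)/9}\log n,$$

$$\phi_n(x)=\frac{W^\alpha}{\log n}\Big\{1-\chi^q-\frac{w^2}{W^2}\psi\Big\}\Big(\frac{x-x_0}W\Big),\qquad p_{*,n}=\frac{p_*+\phi_n}{Z_n},$$

where $Z_n=1+\int\phi_n$.

We have $\|\phi_n\|_{\mathcal C^\alpha}\lesssim1/\log n$, so $p_{*,n}\to p_*$. Near each of its zeros, the smooth function $\max p_{*,n}-p_{*,n}$ is a constant multiple of $\chi^q((x-x_0)/W)$. Its $q$-th root is therefore smooth, and $p_{*,n}$ is flat-topped for large $n$.

Take $m=m_*/Z_n$, $v=\chi_*^q/Z_n$, $\xi=\phi_n/Z_n$ and $\rho=(v+\epsilon)^{1/q}$. Since $W^{\alpha+1/2}=\epsilon$, we have $\|\xi\|_2+h^q=o(\epsilon)$. So (P) eventually holds for every $\kappa>0$, and Lemma 6(a) applies for every small $b$.

For $|x-x_0|\le3qh$,

$$p_{*,n}(x)-m=Z_n^{-1}D\{(x-x_0)^2/w^2-1\},\qquad D=\frac{W^{\alpha-2}w^2}{\log n}=\epsilon R^{5(\alpha-2)/9}\log n.$$

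Also $nD^2w\asymp(h/w)^4\log^8n$. Thus Lemma 7 applies with $k=2$. As $p_{*,n}^{(r)}=0$ on $I$, w.h.p.

$$\|p^{(r)}-p_{*,n}^{(r)}\|_2\gtrsim Dw^{1/2-r}=\epsilon_{n,r}N^{\nu_0}(\log n)^{3/2-r}.$$

Hence $F_n(p_{*,n})\to1$.

We finish with a gliding hump argument. For fixed $n$, Fatou's lemma shows that $F_n$ is lower semicontinuous on the complete metric space of densities in $\mathcal C^\alpha$. Start with the closed ball $\mathcal K_0$ of radius $1/40$ about the uniform density. Given a closed ball $\mathcal K_{j-1}$ with flat-topped center $p_*$, choose $n_j>n_{j-1}$ so that $p_{*,n_j}$ is flat-topped, lies in the interior of the ball, and has $F_{n_j}>1-1/j$. Then choose a closed ball $\mathcal K_j\subset\mathcal K_{j-1}$ about $p_{*,n_j}$, of radius at most $2^{-j}$, on which this inequality persists. The common point $p_0$ of these balls lies in $\mathcal P(2)$ and satisfies $F_{n_j}(p_0)\to1$. ∎
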